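\documentclass[10pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\V}{\mathcal{V}}

\title{Sum-of-Squares Exactness for Regularized Taylor Polynomials:\\ A Complete Classification of the Regularizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularization methods of odd order $p$ minimize a Taylor polynomial of degree $p$ plus a positive definite form $R$ of degree $p+1$. We determine all $R$ for which every such model, minus its minimum value, is a sum of squares (SoS). Hilbert's theorem supplies three cases: one variable, degree two, and quartics in two variables. We prove that there is exactly one more, namely $R(s)=\|s\|_W^4$ in three variables. Thus every nonnegative trivariate quartic with leading form $\|s\|_W^4$ is SoS, while every other positive definite ternary quartic is the leading form of a nonnegative polynomial that is not. In three variables, this gives a single necessary and sufficient global optimality condition for the AR3 subproblem, valid for all tensors and all regularization parameters. Outside the four cases, the nonnegative models have no semidefinite representation of any size. We also obtain an exact semidefinite description of the closed cone of realizable moments for the 21-moment system of kinetic theory.
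\end{abstract}

\section{Introduction and Problem Set-up}

Each iteration of the $p$th-order adaptive regularization method (AR$p$) \cite{BGMST} minimizes a Taylor polynomial of degree $p$ plus a regularization term of degree $p+1$. For $p=3$, Cartis and Zhu \cite{CZ1} study the global minimizers of
\begin{equation}
\tag{AR3 Model}\label{ar3}
m_3(s)=f_0+g^Ts+\frac12H[s]^2+\frac16T[s]^3+\frac{\sigma}{4}\|s\|_W^4,\qquad s\in\R^n,
\end{equation}
where $\sigma>0$, $W\succ0$ and $\|s\|_W^2=s^TWs$. They give one matrix inequality that is necessary for global optimality and another that is sufficient, and in general the two differ. They also consider the separable regularizer $\sum_j\sigma_js_j^4$, which leads to a second pair of conditions with a gap of its own.

The Taylor coefficients are dictated by the objective function, but the regularizer is chosen by the designer of the method. This suggests asking \emph{which regularizers allow global optimality to be certified exactly, whatever the Taylor coefficients are}. We formalize the question as follows.

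\begin{definition}\textbf{(Exact regularizer)}
A \emph{regularizer} is a form $R$ of degree $2d=p+1$ on $\R^n$ with $R(s)>0$ for $s\neq0$. Its models and its nonnegative models are
\[
\M_R:=\{R+q:\ q\in\R[s],\ \deg q\le 2d-1\},\qquad \Pp_R:=\{m\in\M_R:\ m\ge0\text{ on }\R^n\}.
\]
We call $R$ \emph{exact} if every member of $\Pp_R$ is a sum of squares of polynomials (SoS). Equivalently, $m-\min m$ is SoS for every $m\in\M_R$.
\end{definition}

Exactness is unchanged by invertible linear substitutions and by positive multiples of $R$. In particular, it does not depend on $\sigma$. If $R$ is exact, then $\min m=\max\{\gamma:m-\gamma\in\Pp_R\}$ is a semidefinite program (SDP). The same is true whenever $\Pp_R$ is a \emph{spectrahedral shadow}, that is, an affine image of the solution set of a linear matrix inequality.

By Hilbert's theorem \cite{Hil}, all nonnegative polynomials of degree $2d$ in $n$ variables are SoS precisely when $n=1$, $2d=2$ or $(n,2d)=(2,4)$. In all other cases they do not even form a spectrahedral shadow \cite{Sch18}. For regularized models, the known positive results beyond Hilbert's cases restrict the data. Ahmadi, Chaudhry and Zhang \cite{ACZ} obtain SoS-convexity when $H\succ0$ and $\sigma$ is large. For $W=I$, Cartis and Zhu \cite{CZ2} prove that $m_3-\min m_3$ is SoS if $g\ne0$ and $\sigma$ exceeds a data-dependent threshold, or if $T[s]^3=(t^Ts)\|s\|^2$ for a vector $t$. They also show that separable regularization can fail. In \cite{CZ3} they extend the large-$\sigma$ result to all degrees and to further regularizers.

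In real algebraic geometry, Blekherman, Smith and Velasco \cite{BSV} extend Hilbert's theorem to the space of all quadratic forms on a projective variety. The two results closest to ours concern smaller families. El Khadir \cite{EK} shows that convex quaternary quartic forms are SoS, and Hildebrand \cite{Hild} gives a semidefinite description of the cubics that are nonnegative on the two-dimensional sphere. To our knowledge, the leading forms that force a nonnegative polynomial to be SoS have not been determined. Our main result determines them in the positive definite case.

\begin{theorem}\textbf{(Classification of regularizers)}\label{main}
For a regularizer $R$ of degree $2d$ on $\R^n$, the following are equivalent.
\begin{enumerate}
\item[(a)] $R$ is exact.
\item[(b)] $\Pp_R$ is a spectrahedral shadow.
\item[(c)] Either $n=1$, or $2d=2$, or $(n,2d)=(2,4)$, or
\[
(n,2d)=(3,4)\quad\text{and}\quad R(s)=\|s\|_W^4\ \text{ for some }W\succ0 .
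\]
\end{enumerate}
\end{theorem}

Our contributions are the following.
\begin{enumerate}
\item We find a fourth case in which nonnegativity and SoS coincide. It closes the gap between the conditions of \cite{CZ1} for $n=3$, with no assumption on $g$, $H$, $T$ or $\sigma$ (Corollary~\ref{cor opt}).
\item We prove that there is no fifth case. Within the $15$-dimensional cone of ternary quartic regularizers, only the $6$-dimensional family $\|s\|_W^4$ is exact. No regularizer is exact for AR3 when $n\ge4$, or for odd $p\ge5$ when $n\ge2$.
\item We explain the dichotomy in three variables. Exactness reduces to a question about two quadratic forms on the kernel of a Gram matrix. The Finsler--Calabi theorem answers it unless the kernel has dimension two, and $\|s\|_W^4$ is the only regularizer for which all two-dimensional kernels are harmless.
\end{enumerate}

Section~\ref{sec cond} gives a necessary and sufficient condition for a ternary quartic regularizer to be exact, and Section~\ref{sec cases} decides when it holds. Section~\ref{sec higher} treats higher dimensions and orders. Section~\ref{sec sdp} treats general semidefinite representations and completes the proof of Theorem~\ref{main}. Section~\ref{sec concl} concludes, and two technical lemmas are proved in the appendices. Throughout, we use the standard fact that the SoS polynomials of bounded degree form a closed convex cone.

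\section{Exactness Conditions for Quartic Regularizers in Three Variables}
\label{sec cond}

We begin with two lemmas that hold for every $n$.

\begin{lemma}\textbf{(Perturbation)}\label{pert}
Let $m\in\Pp_R$, and let $c$ be a polynomial of degree less than $2d$ that is positive at every real zero of $m$. Then $m+\epsilon c\in\Pp_R$ for all small $\epsilon>0$.
\end{lemma}

\begin{proof}
Outside some closed ball we have $m\ge|c|$. Inside the ball, the set $\{c\le0\}$ is compact and contains no zero of $m$, so $m$ is bounded away from zero on it. At all remaining points, $m\ge0$ and $c>0$.
\end{proof}

The next lemma adapts a familiar reduction to polynomials with many zeros; compare \cite[Lemma 2.3]{CP}.

\begin{lemma}\textbf{(Reduction to a simplex of minimizers)}\label{reduce}
Let $2d=4$. If every $m\in\Pp_R$ with $n+1$ affinely independent real zeros is SoS, then $R$ is exact.
\end{lemma}

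\begin{proof}
The set $\Pp_R$ is closed and convex. Its recession cone consists of the nonnegative polynomials of degree at most three, which have degree at most two and are SoS. In particular, $\Pp_R$ contains no line. By \cite[Thms 18.5 and 18.6]{Roc}, each member of $\Pp_R$ is a convex combination of extreme points plus a recession direction, and each extreme point is a limit of exposed points. It therefore suffices to show that every exposed point has $n+1$ affinely independent zeros.

Let $m$ be the unique minimizer over $\Pp_R$ of a linear functional $\ell$, and suppose that a nonzero affine function $a$ vanishes at all zeros of $m$. For each $\delta>0$, Lemma~\ref{pert} applies to $c=\delta-a^2$, so $\ell(\delta-a^2)\ge0$. Hence $\ell(a^2)\le0$. Since $m+a^2\in\Pp_R$, this contradicts uniqueness.
\end{proof}

For the rest of this section and in Section~\ref{sec cases}, $(n,2d)=(3,4)$. Let $\Sy$ be the space of real symmetric $3\times3$ matrices, with $\langle K,X\rangle=\tr(KX)$. A \emph{Gram form} of $R$ is a quadratic form $\Gamma$ on $\Sy$ such that $\Gamma(ss^T)=R(s)$. For $K\in\Sy$, define the quadratic form
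\[
\Phi_K(X):=\langle K,\adj X\rangle,
\]
where $\adj X$ is the adjugate. The forms $\Phi_K$ vanish at every $ss^T$ and make up a space of dimension $6$. The map from quadratic forms on $\Sy$ to ternary quartics is onto, so its kernel has dimension $21-15=6$. Hence any two Gram forms of $R$ differ by some $\Phi_K$.

Let $\G_R$ be the set of positive semidefinite Gram forms of $R$. For $\Gamma\in\G_R$, the set $\ker\Gamma=\{X:\Gamma(X)=0\}$ is a subspace. The set $\G_R$ is convex. It is also compact, because the integral of $\Gamma(ss^T)$ over the unit sphere is fixed and the matrices $ss^T$ span $\Sy$. Finally, $\G_R$ contains a positive definite form. Indeed, $R-\epsilon\|s\|^4$ is SoS for small $\epsilon>0$ by Hilbert's theorem on ternary quartic forms, and $\langle X,X\rangle$ is a Gram form of $\|s\|^4$.

Now let $p_0,\dots,p_3\in\R^3$ be affinely independent. Let $x_0(s),\dots,x_3(s)$ be the barycentric coordinates of $s$ with respect to these points, and let $\nu_i:=\nabla x_i$. Define
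\begin{gather*}
X(s):=\sum_{i}x_i(s)\,p_ip_i^T-ss^T=\sum_{i<j}x_i(s)x_j(s)\,(p_i-p_j)(p_i-p_j)^T,\\
\K:=\{K\in\Sy:\ \nu_i^TK\nu_i=0\text{ for }i=0,\dots,3\},\qquad
\V:=\{X\in\Sy:\ \Phi_K(X)=0\text{ for all }K\in\K\}.
\end{gather*}
Since $\nu_1,\nu_2,\nu_3$ form a basis and $\nu_0=-\nu_1-\nu_2-\nu_3$, we have $\dim\K=2$. The following lemma describes the models that vanish at the four points. It is proved in Appendix~\ref{app simplex}.

\begin{lemma}\textbf{(Models with four zeros)}\label{simplex}
Every $m\in\Pp_R$ that vanishes at $p_0,\dots,p_3$ equals $\Gamma(X(s))$ for some Gram form $\Gamma$ of $R$. For any Gram form $\Gamma$ of $R$, the polynomial $\Gamma(X(s))$ belongs to $\M_R$, and
\begin{enumerate}
\item it is nonnegative if and only if $\Gamma\ge0$ on $\V$;
\item it is SoS if and only if $\Gamma+\Phi_K\succeq0$ for some $K\in\K$.
\end{enumerate}
\end{lemma}

Exactness thus asks for an S-lemma with two quadratic equality constraints. The next notion decides whether it holds.

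\begin{definition}\textbf{(Curved and flat planes)}
A two-dimensional subspace $N\subset\Sy$ is \emph{curved} if the matrices $\adj X$, $X\in N$, span a space of dimension three. It is \emph{flat} if they are all multiples of a single matrix $vv^T$.
\end{definition}

\begin{lemma}\label{dich}
If $\Gamma\in\G_R$ and $N=\ker\Gamma$ has dimension two, then $N$ is curved or flat.
\end{lemma}

\begin{proof}
The quadratic map $\adj$ induces a linear map on the three-dimensional symmetric square of $N$. If $N$ is not curved, this map annihilates a nonzero element. Diagonalizing that element gives a basis $A,B$ of $N$ with $\adj A=\varepsilon\adj B$ and $\varepsilon\in\{0,1,-1\}$. As $R$ is positive definite, $N$ contains no matrix of rank one. So $\adj A\ne0$ and $\varepsilon=\pm1$.

Taking determinants gives $(\det A)^2=\varepsilon(\det B)^2$. If one of $A,B$ were invertible, both would be, and their inverses would be proportional, which is impossible for a basis. Hence both have rank two. The adjugate of a symmetric matrix of rank two is a nonzero multiple of $vv^T$, where $v$ spans its null space. Therefore $A$ and $B$ share a null vector $v$. Every $X\in N$ then satisfies $Xv=0$, so $\adj X$ is a multiple of $vv^T$.
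\end{proof}

\subsection{A Necessary Condition for Exactness}

\begin{theorem}\textbf{(Necessary condition)}\label{nec}
If $R$ is exact, then no $\Gamma\in\G_R$ has a curved plane as its kernel.
\end{theorem}

\begin{proof}
Suppose that $N=\ker\Gamma$ is a curved plane with basis $A,B$. Write
\[
\adj(aA+bB)=a^2S_1+abS_2+b^2S_3,\qquad S:=S_1+S_3=\adj A+\adj B .
\]
The matrices $S_1,S_2,S$ are linearly independent. We first construct a simplex for which
\begin{equation}\label{good simplex}
\K\subset S^\perp\qquad\text{and}\qquad N\cap\V=\{0\}.
\end{equation}

Take orthonormal coordinates $u$ in which $S$ is diagonal. The conics $u_1(u_2-u_3)=0$ and $u_2(u_1-u_3)=0$ have matrices with zero diagonal, which therefore lie in $S^\perp$. They meet transversally in the four projective points $e_1$, $e_2$, $e_3$ and $e_1+e_2+e_3$. Consequently, every nearby pair $K_1,K_2\in S^\perp$ defines two conics that meet in four real points, no three of them collinear. The function
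\begin{equation}\label{det}
(K_1,K_2)\longmapsto\det\big(\langle K_i,S_j\rangle\big)_{i,j=1,2}
\end{equation}
is a nonzero polynomial on $S^\perp\times S^\perp$, so we may choose a nearby pair at which it does not vanish.

Represent the four intersection points by nonzero vectors $\nu_0,\dots,\nu_3$ with sum zero. The functions $x_0=1+\nu_0^Ts$ and $x_i=\nu_i^Ts$, $i=1,2,3$, are the barycentric coordinates of a simplex, and for this simplex $\K=\operatorname{span}\{K_1,K_2\}\subset S^\perp$. Moreover,
\[
\Phi_{K_i}(aA+bB)=(a^2-b^2)\langle K_i,S_1\rangle+ab\,\langle K_i,S_2\rangle,\qquad i=1,2 .
\]
Because \eqref{det} is nonzero, both expressions vanish only if $a^2-b^2=ab=0$, that is, $a=b=0$. This proves \eqref{good simplex}.

By \eqref{good simplex}, $\Gamma$ is positive at every nonzero point of the closed cone $\V$. Hence the Gram form $\Gamma_\epsilon:=\Gamma-\epsilon\Phi_S$ is nonnegative on $\V$ for small $\epsilon>0$. On the other hand, for every $K\in\K$,
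\[
(\Gamma_\epsilon+\Phi_K)(A)+(\Gamma_\epsilon+\Phi_K)(B)=\langle K-\epsilon S,S\rangle=-\epsilon\langle S,S\rangle<0 .
\]
By Lemma~\ref{simplex}, $\Gamma_\epsilon(X(s))$ lies in $\Pp_R$ and is not SoS.
\end{proof}

\subsection{A Sufficient Condition for Exactness}

We use the theorem of Finsler and Calabi \cite{Fin,Cal}: \emph{if two quadratic forms on a real vector space of finite dimension at least three have no common zero other than the origin, then some linear combination of them is positive definite.} The statement is trivial in dimension one and false in dimension two.

\begin{theorem}\textbf{(Sufficient condition)}\label{suff}
If no $\Gamma\in\G_R$ has a curved plane as its kernel, then $R$ is exact.
\end{theorem}

\begin{proof}
By Lemma~\ref{reduce}, it suffices to consider $m\in\Pp_R$ with four affinely independent zeros. By Lemma~\ref{simplex}, $m=\Gamma_1(X(s))$ for a Gram form $\Gamma_1$ that is nonnegative on $\V$. Take a positive definite $\Gamma_0\in\G_R$ and put $\Gamma_\theta:=(1-\theta)\Gamma_0+\theta\Gamma_1$. The set
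\[
\Theta:=\{\theta\in[0,1]:\ \Gamma_\theta+\Phi_K\in\G_R\text{ for some }K\in\K\}
\]
contains $0$, and it is closed because $\G_R$ is compact. Let $\theta=\max\Theta$. If $\theta=1$, then $m$ is SoS by Lemma~\ref{simplex}.

Suppose that $\theta<1$. Choose $K\in\K$ with $\Gamma:=\Gamma_\theta+\Phi_K\in\G_R$, and let $N=\ker\Gamma$. On $\V$ we have $\Gamma\ge(1-\theta)\Gamma_0$, so $N\cap\V=\{0\}$. In other words, the forms $\Phi_{K'}$ with $K'\in\K$ have no common zero on $N\setminus\{0\}$. We claim that one of them is positive definite on $N$.
\begin{itemize}
\item If $\dim N\le1$, this is immediate.
\item If $\dim N\ge3$, it is the Finsler--Calabi theorem, since $\dim\K=2$.
\item If $\dim N=2$, then $N$ is flat by Lemma~\ref{dich}. So $\adj X=\varphi(X)vv^T$ on $N$ for a quadratic form $\varphi$, and $\Phi_{K'}=(v^TK'v)\varphi$ on $N$. Since there is no common zero, $\varphi$ is definite and $v^TK'v\neq0$ for some $K'\in\K$. One of $\pm K'$ has the required property.
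\end{itemize}
For this $K'$, the form $\Gamma+\epsilon\Phi_{K'}$ is positive definite when $\epsilon>0$ is small. Then $\Gamma_{\theta'}+\Phi_{K+\epsilon K'}$ is positive definite for some $\theta'\in(\theta,1]$, which contradicts the maximality of $\theta$.
\end{proof}

\section{Exactness for Particular Regularizers}
\label{sec cases}

The condition in Theorems~\ref{nec} and~\ref{suff} involves only $R$ and no longer mentions the Taylor coefficients. We now check it for every ternary quartic regularizer.

\subsection{\texorpdfstring{The $W$-Norm}{The W-Norm}}

\begin{theorem}\textbf{(Exactness of the $W$-norm)}\label{Wnorm}
For every $W\succ0$, the regularizer $\|s\|_W^4$ on $\R^3$ is exact.
\end{theorem}

\begin{proof}
We may take $W=I$. Every $\Gamma\in\G_R$ has the form $(\tr X)^2-2\Phi_K(X)$, and after an orthogonal change of basis $K$ is diagonal. Write $k_{ij}:=K_{ll}$ for $\{i,j,l\}=\{1,2,3\}$. Then
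\[
\Gamma(X)=\sum_iX_{ii}^2+2\sum_{i<j}(1-k_{ij})X_{ii}X_{jj}+2\sum_{i<j}k_{ij}X_{ij}^2 .
\]
Since $\Gamma$ is positive semidefinite on diagonal matrices, there are unit vectors $u_1,u_2,u_3$ with $u_i^Tu_j=1-k_{ij}$. Hence
\[
\Gamma(X)=\|X_{11}u_1+X_{22}u_2+X_{33}u_3\|^2+\sum_{i<j}\|u_i-u_j\|^2X_{ij}^2 .
\]

If the $u_i$ are distinct, then every matrix in $\ker\Gamma$ is diagonal. Three distinct unit vectors span at least a plane, so $\dim\ker\Gamma\le1$. Otherwise, say $u_1=u_2$. Then $\ker\Gamma$ contains the plane of matrices
\[
X=\begin{pmatrix}a&b&0\\ b&-a&0\\0&0&0\end{pmatrix},\qquad\text{for which}\qquad \adj X=-(a^2+b^2)\,e_3e_3^T .
\]
A two-dimensional kernel must equal this plane, which is not curved. Theorem~\ref{suff} applies.
\end{proof}

This yields an optimality condition with no gap. Let $[v]_\times$ denote the matrix of the map $u\mapsto v\times u$.

\begin{corollary}\textbf{(Necessary and sufficient global optimality condition)}\label{cor opt}
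Let $n=3$. A point $s_*$ is a global minimizer of \eqref{ar3} if and only if $\nabla m_3(s_*)=0$ and there are $J\in\R^{3\times3}$ and $K\in\Sy$ such that
\begin{multline}\label{lmi}
\frac12\big(H+T[s_*]+\sigma\|s_*\|_W^2W\big)[v]^2+\frac16\langle T[v],X\rangle+\frac\sigma4\big(2s_*^TWv+\langle W,X\rangle\big)^2\\
+\tr\big(J[v]_\times X\big)+\Phi_K(X)\ \ge\ 0\qquad\text{for all }(v,X)\in\R^3\times\Sy .
\end{multline}
This is a linear matrix inequality of order $9$ in $(J,K)$.
\end{corollary}

\begin{proof}
Let $\nabla m_3(s_*)=0$. At $X=vv^T$ the last two terms of \eqref{lmi} vanish, and the first three sum to $m_3(s_*+v)-m_3(s_*)$ by direct expansion; see \cite[Lemma 2.1]{CZ1}. So the condition is sufficient.

Conversely, let $s_*$ be a global minimizer. By Theorem~\ref{Wnorm}, $m_3(s_*+v)-m_3(s_*)$ is a sum of squares of quadratics, each of which vanishes at $v=0$. It therefore equals $Q(v,vv^T)$ for a positive semidefinite quadratic form $Q$ on $\R^3\times\Sy$. Subtract the first three terms of \eqref{lmi} from $Q$. The difference vanishes when $X=vv^T$, and by comparing degrees in $v$, so does each of its three blocks. The $(v,v)$ block is thus zero, and the $(X,X)$ block is some $\Phi_K$.

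The bilinear forms in $(v,X)$ that vanish at $X=vv^T$ make up a space of dimension $18-10=8$, which contains every form $\tr(J[v]_\times X)$. Such a form is zero only if $u^TJ(v\times u)=0$ for all $u,v$, that is, only if $J$ is a multiple of $I$. So these forms fill the space, and $Q$ is the left-hand side of \eqref{lmi} for some $J$ and $K$.
\end{proof}

\begin{remark}(Subspaces and spheres)
For any $n$, the restriction of \eqref{ar3} to a three-dimensional affine subspace is again such a model. Its global minimum is therefore the value of one SDP of order $10$. Also, applying Lemma~\ref{pert} to $(\|s\|^2-1)^2$ shows that a cubic which is positive on the unit sphere of $\R^3$ agrees there with a sum of squares of quadratics. This special case can also be derived from \cite{Hild}, and we do not claim it as new.
\end{remark}

\subsection{All Other Ternary Quartic Regularizers}

We need the finiteness of representations as a sum of three squares. Much more precise counts are known \cite{PRSS,Sch10}. Appendix~\ref{app finite} gives a short proof of the statement we use, including singular and reducible $R$.

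\begin{lemma}\label{finite}
If $R$ is not of the form $\|s\|_W^4$, then only finitely many $\Gamma\in\G_R$ satisfy $\dim\ker\Gamma\ge3$.
\end{lemma}

We find a curved kernel by minimizing linear functions over $\G_R$. This SDP was studied by Plaumann, Sturmfels and Vinzant \cite{PSV}, who relate the rank of its solution to the determinant of its objective.

\begin{theorem}\textbf{(Uniqueness of the $W$-norm)}\label{unique}
If a ternary quartic regularizer $R$ is exact, then $R=\|s\|_W^4$ for some $W\succ0$.
\end{theorem}

\begin{proof}
Suppose that $R$ is exact and not of this form. Fix a positive definite $\Gamma_0\in\G_R$. The set $\mathcal C:=\{K\in\Sy:\Gamma_0+\Phi_K\succeq0\}$ is compact and convex, and has $0$ in its interior. Let $\Omega\subset\Sy$ be the connected set of matrices with two positive eigenvalues and one negative eigenvalue.

Let $S\in\Omega$, let $K$ minimize $\langle\cdot,S\rangle$ over $\mathcal C$, and put $N=\ker(\Gamma_0+\Phi_K)$. This SDP is strictly feasible, so it has a positive semidefinite Lagrange multiplier. Splitting the multiplier into rank-one terms and using complementary slackness, we obtain
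\[
S=\sum_j\adj X_j\qquad\text{with all }X_j\in N .
\]
If $\dim N\le1$, then $S=\adj X$ for a single $X$, and $\det S=(\det X)^2\ge0$. If $\dim N=2$, then $N$ is flat by Theorem~\ref{nec} and Lemma~\ref{dich}, and $\det S=0$. Since $\det S<0$, we must have $\dim N\ge3$.

By Lemma~\ref{finite}, all minimizers for all $S\in\Omega$ lie in one finite set. For each $S\in\Omega$ the minimizers form a convex set, so there is exactly one. For $K\in\mathcal C$, let $\mathcal N_K$ be the closed convex cone of all $S\in\Sy$ for which $K$ is a minimizer. The nonempty sets $\mathcal N_K\cap\Omega$ partition $\Omega$ into finitely many relatively closed pieces. By connectedness, $\Omega\subset\mathcal N_K$ for a single $K$.

The closure of $\Omega$ contains both $vv^T$ and $-vv^T$ for every $v$. Hence $\mathcal N_K=\Sy$, so $K$ minimizes every linear function over $\mathcal C$. This forces $\mathcal C=\{K\}$, which is impossible because $\mathcal C$ has interior points.
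\end{proof}

\section{Higher Dimensions and Higher Orders}
\label{sec higher}

\begin{lemma}\textbf{(Restriction)}\label{restrict}
Let $2d\ge4$. If $R$ is exact, then so is its restriction to any nonzero linear subspace.
\end{lemma}

\begin{proof}
Write $s=(u,w)$, where the subspace is $\{w=0\}$. Suppose that $R(u,0)+q(u)\ge0$ with $\deg q<2d$, and let $\delta>0$. The set on which $m(u,w):=R(u,w)+q(u)+\delta$ is nonpositive is compact and does not meet $\{w=0\}$. Hence $m+M\|w\|^2\in\Pp_R$ for large $M$, and this polynomial is SoS. Now set $w=0$ and let $\delta\to0$.
\end{proof}

\subsection{Quartic Regularizers in Four or More Variables}

\begin{theorem}\label{dim4}
If $2d=4$ and $n\ge4$, then no regularizer is exact.
\end{theorem}

\begin{proof}
Suppose that $R$ is exact. By Lemma~\ref{restrict} we may assume $n=4$. By Lemma~\ref{restrict} and Theorem~\ref{unique}, $R^{1/2}$ is a positive definite quadratic form on every three-dimensional subspace. So $R^{1/4}$ is a norm satisfying the parallelogram law, and $R=\|s\|_W^4$ for some $W\succ0$. By a linear substitution, every regularizer of this form on $\R^4$ is then exact.

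Consider the polynomials
\[
m_\epsilon:=\big(x^2+\tfrac12y^2+\tfrac12z^2+\epsilon w^2\big)^2-w(y^2-z^2)-4xyz+w^2-2x^2+2,\qquad\epsilon\ge0 .
\]
They satisfy $m_\epsilon\ge m_0=h+\big(w-\tfrac12(y^2-z^2)\big)^2$, where
\[
h(x,y,z):=\big(x^2y^2+y^2z^2+z^2x^2+1-4xyz\big)+(x^2-1)^2 .
\]
The first bracket is the Choi--Lam polynomial \cite{CL}, which is nonnegative by the arithmetic--geometric mean inequality. So $m_\epsilon\ge0$, and by exactness $m_\epsilon$ is SoS for every $\epsilon>0$. Then the limit $m_0$ is SoS, and substituting $w=\frac12(y^2-z^2)$ shows that $h$ is SoS.

Since $h(0,y,0)=h(0,0,z)=2$, the quadratics being squared contain none of the monomials $y,y^2,z,z^2$. Thus
\[
h=\|a_0+a_1x+a_2x^2+a_3yz+a_4xy+a_5xz\|^2
\]
for some vectors $a_0,\dots,a_5$. Comparing the coefficients of $1$, $x^4$, $y^2z^2$, $xyz$ and $x^2$ gives
\[
\|a_0\|^2=2,\qquad\|a_2\|^2=\|a_3\|^2=1,\qquad a_1^Ta_3=-2,\qquad\|a_1\|^2+2a_0^Ta_2=-2 .
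\]
By the Cauchy--Schwarz inequality, $\|a_1\|^2+2a_0^Ta_2\ge4-2\sqrt2>0$, a contradiction.
\end{proof}

\subsection{Regularizers of Degree Six or More}

Here we use Hilbert's method of perturbing a sum of two squares with many real zeros \cite{Hil}, with the separating inequality in the form given by Blekherman \cite{Ble}. The additional point is that the leading form can be prescribed.

\begin{theorem}\label{deg6}
If $2d\ge6$ and $n\ge2$, then no regularizer is exact.
\end{theorem}

\begin{proof}
By Lemma~\ref{restrict} we may assume $n=2$. Write $R=|P|^2$, where $P(x,y)=\gamma\prod_{j=1}^d(x-\alpha_jy)$ with $\gamma>0$ and $\operatorname{Im}\alpha_j>0$. As $t$ runs from $0$ to $\pi$, the argument of $P(\cos t,\sin t)$ decreases strictly, by $d\pi$ in total. So each of $\operatorname{Re}P$ and $\operatorname{Im}P$ is a product of $d$ real linear forms, and these $2d$ forms are pairwise nonproportional.

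Add generic constants to the linear forms. This gives affine functions $a_1,\dots,a_d$ and $b_1,\dots,b_d$, no three of which have a common zero. Put $A=\prod_ja_j$ and $B=\prod_kb_k$. Then $m:=A^2+B^2\in\Pp_R$, and its zero set $Z$ consists of the $d^2$ distinct points $z_{jk}$ defined by $a_j=b_k=0$.

Both $A$ and $B$ vanish on $Z$. The restrictions to $Z$ of polynomials of degree at most $d$ therefore form a space of dimension at most $\binom{d+2}{2}-2$, which is less than $d^2$ for $d\ge3$. Hence, for some $z_*\in Z$, the value of such a polynomial at $z_*$ is a fixed linear combination of its values on $Z\setminus\{z_*\}$. By the Cauchy--Schwarz inequality, there is $C>0$ such that
\begin{equation}\label{CB}
F(z_*)\le C\sum_{z\in Z\setminus\{z_*\}}F(z)\qquad\text{for every SoS polynomial $F$ of degree at most $2d$.}
\end{equation}

The polynomial $AB/(a_jb_k)$ has degree $2d-2$, and $z_{jk}$ is the only point of $Z$ at which it is nonzero. So there is a polynomial $c$ of degree at most $2d-2$ with $c(z_*)=Cd^2$ and $c=1$ on $Z\setminus\{z_*\}$. By Lemma~\ref{pert}, $m+\epsilon c\in\Pp_R$ for small $\epsilon>0$. This polynomial violates \eqref{CB}.
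\end{proof}

\section{Semidefinite Representations of Arbitrary Size}
\label{sec sdp}

It remains to show that no other semidefinite representation succeeds where SoS fails. We adapt the local obstruction of Scheiderer \cite{Sch18}, following the approach of Fawzi \cite{Faw} through positive semidefinite factorizations \cite{GPT}. It applies because $\Pp_R$ is invariant under translations and normalized dilations.

\begin{lemma}\label{shadow}
If $\Pp_R$ is a spectrahedral shadow, then $R$ is exact.
\end{lemma}

\begin{proof}
Write $\Pp_R=\{m_y:L(y)\succeq0\}$, where the polynomial $m_y$ and the symmetric matrix $L(y)$ depend affinely on $y$. By passing to the affine hull of the feasible set and removing the common null space of the matrices $L(y)$, we may assume strict feasibility. We also append a constant diagonal entry $1$ to $L$.

For each $s$, the affine function $y\mapsto m_y(s)$ is nonnegative on the feasible set. By SDP duality there is a square matrix $C(s)$ such that
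\[
m_y(s)=\tr\big(C(s)^TL(y)C(s)\big)\qquad\text{for all }y.
\]
By semialgebraic selection we may take $C$ to be a semialgebraic function of $s$. It is then real analytic on some open ball \cite{BCR}, say with centre $s_0$. On this ball, every member of $\Pp_R$ is a sum of squares of functions from the finite-dimensional space $U$ spanned by the entries of $C$.

Choose a basis $u_1,\dots,u_r$ of $U$ adapted to the filtration by order of vanishing at $s_0$. If $u_i$ vanishes to order $k_i$ and has lowest Taylor term $\psi_i$, then the polynomials $\psi_1,\dots,\psi_r$ are linearly independent. As $\epsilon\downarrow0$, the vector $\psi^\epsilon(v):=\big(\epsilon^{-k_i}u_i(s_0+\epsilon v)\big)_i$ converges to $\psi(v):=(\psi_i(v))_i$ uniformly for $\|v\|\le1$.

Let $m\in\Pp_R$. The polynomial $s\mapsto\epsilon^{2d}m\big((s-s_0)/\epsilon\big)$ also lies in $\Pp_R$. So for small $\epsilon>0$ there is $M_\epsilon\succeq0$ with
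\[
m(v)=\psi^\epsilon(v)^TM_\epsilon\,\psi^\epsilon(v)\qquad\text{for }\|v\|\le1 .
\]
Integrate this identity over the unit ball. The matrices $\int\psi^\epsilon(\psi^\epsilon)^T$ converge to the positive definite matrix $\int\psi\psi^T$, so $M_\epsilon$ stays bounded. Any limit point $M\succeq0$ satisfies $m=\psi^TM\psi$ on the ball, and hence everywhere. Thus $m$ is SoS.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Hilbert's theorem and Theorem~\ref{Wnorm} show that (c) implies (a). Theorems~\ref{unique}, \ref{dim4} and~\ref{deg6} show that (a) implies (c). If (a) holds, then $\Pp_R$ is an affine section of the SoS cone, which gives (b). Lemma~\ref{shadow} shows that (b) implies (a).
\end{proof}

The dual statement applies to kinetic theory, where the variable is a velocity in $\R^3$. Levermore's closure hierarchy \cite{Lev} includes the spaces
\[
\mathcal E_{21}:=\R[s]_{\le3}+\R\,\|s\|^4,\qquad \mathcal E_{26}:=\R[s]_{\le3}+\operatorname{span}\{s_is_j\|s\|^2\},
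\]
of dimensions $21$ and $26$. The \emph{moment cone} of such a space $\mathcal E$ is the closure of the set of functionals $F\mapsto\int F\,d\mu$ on $\mathcal E$, where $\mu\ge0$ has finite moments up to order four.

\begin{corollary}\textbf{(Realizability of 21 moments)}
A functional on $\mathcal E_{21}$ lies in the moment cone if and only if it extends to a functional $\ell$ on $\R[s]_{\le4}$ whose $10\times10$ moment matrix $\big(\ell(s^{\alpha+\beta})\big)_{|\alpha|,|\beta|\le2}$ is positive semidefinite. The moment cone of $\mathcal E_{26}$ is not a spectrahedral shadow.
\end{corollary}

\begin{proof}
The moment cone of $\mathcal E$ and the cone of nonnegative members of $\mathcal E$ are dual to each other. Let $\Sigma$ be the SoS cone in $\R[s]_{\le4}$. A nonnegative member of $\mathcal E_{21}$ either has degree at most two or is covered by Theorem~\ref{Wnorm}, so the nonnegative cone is $\Sigma\cap\mathcal E_{21}$. The polynomial $(1+\|s\|^2)^2\in\mathcal E_{21}$ has a positive definite Gram matrix and is therefore interior to $\Sigma$. Hence the dual of $\Sigma\cap\mathcal E_{21}$ consists exactly of the restrictions of functionals in $\Sigma^*$. This is the first claim.

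Duals and affine sections of spectrahedral shadows are spectrahedral shadows (see \cite{Sch18}). If the second claim failed, $\Pp_R$ would be one for $R=\|s\|^2(\|s\|^2+s_1^2)$. This form is not a square, so Theorem~\ref{main} gives a contradiction.
\end{proof}

\section{Conclusions and Future Work}
\label{sec concl}

We have determined all regularizers for which the SoS relaxation is exact for every choice of Taylor coefficients. Beyond Hilbert's three cases, the only ones are the fourth powers of $W$-norms in three variables, and other semidefinite representations do not enlarge the list. For these regularizers, global optimality in the AR3 subproblem is equivalent to stationarity together with the feasibility of one linear matrix inequality of order $9$.

For $n\ge4$, some restriction on the data, such as the lower bounds on $\sigma$ in \cite{CZ2,CZ3}, is therefore unavoidable whichever regularizer is used. Our results do not measure the size of the relaxation gap. It would be interesting to know whether, under a suitable normalization, the $W$-norm minimizes the worst-case gap in every dimension, as it does for $n=3$.

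\appendix

\section{\texorpdfstring{Proof of Lemma~\ref{simplex}}{Models with Four Zeros}}
\label{app simplex}

\paragraph{Coordinates.}
For $i\neq j$, put $\xi_{ij}(X):=-\nu_i^TX\nu_j$. Since $\nu_k^T(p_i-p_j)=\delta_{ki}-\delta_{kj}$, the six matrices $(p_i-p_j)(p_i-p_j)^T$ form a basis of $\Sy$, and the $\xi_{ij}$ are the coordinates in this basis. In particular, $\xi_{ij}(X(s))=x_i(s)x_j(s)$. The identity
\[
(a\times b)^T(\adj X)(c\times e)=(a^TXc)(b^TXe)-(a^TXe)(b^TXc)
\]
shows that $\xi_{02}\xi_{13}-\xi_{03}\xi_{12}=\Phi_K$, where $K$ is the symmetric part of $(\nu_0\times\nu_1)(\nu_2\times\nu_3)^T$. This $K$ lies in $\K$. Permuting the indices and using $\dim\K=2$, we find that $\{\Phi_K:K\in\K\}$ is spanned by the differences of the three products
\begin{equation}\label{three}
\xi_{01}\xi_{23},\qquad\xi_{02}\xi_{13},\qquad\xi_{03}\xi_{12}.
\end{equation}
So $\V$ is the set on which these products are equal.

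Under the substitution $\xi_{ij}=x_ix_j$, the three monomials \eqref{three} all become $x_0x_1x_2x_3$. The other $18$ quadratic monomials in $\xi$ become the $18$ distinct monomials $x_i^2x_j^2$ and $x_i^2x_jx_k$, with $i,j,k$ distinct. Every polynomial in $s$ of degree at most $k$ is uniquely a form of degree $k$ in $x_0,\dots,x_3$. It follows that a quadratic form on $\Sy$ vanishes at every $X(s)$ if and only if it equals $\Phi_K$ for some $K\in\K$.

\paragraph{Representation.}
Let $m\in\Pp_R$ vanish at $p_0,\dots,p_3$. Its gradient vanishes at these points too. So, as a quartic form in $x$, it has no terms $x_i^4$ or $x_i^3x_j$. All remaining quartic monomials occur in the list above, and hence $m=\Gamma(X(s))$ for some quadratic form $\Gamma$.

Since $X(s)+ss^T$ is affine in $s$, the quartic part of $\Gamma(X(s))$ is $\Gamma(ss^T)$ for every quadratic form $\Gamma$. Therefore $\Gamma(X(s))\in\M_R$ if and only if $\Gamma$ is a Gram form of $R$.

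\paragraph{Nonnegativity.}
It suffices to show that $\V$ is the closure of $\{tX(s):t\in\R,\ s\in\R^3\}$. This set is clearly contained in $\V$. Conversely, let $X\in\V$ and let $\rho$ be the common value of \eqref{three}. The three products involve disjoint pairs of coordinates. If $\rho=0$, an arbitrarily small change of each pair makes all three equal to the same positive number. So we may assume $\rho\ne0$.

Put $y_i=\xi_{0i}$ for $i=1,2,3$, and $y_0=\xi_{01}\xi_{02}\xi_{03}/\rho$. Then $\xi_{ij}=y_iy_j/y_0$ for all $i\ne j$. After an arbitrarily small change of $y$, we may assume $\tau:=\sum_iy_i\neq0$. Then $y/\tau$ is the vector of barycentric coordinates of some point $s$, and $X=(\tau^2/y_0)X(s)$.

\paragraph{Sums of squares.}
If $\Gamma+\Phi_K\succeq0$ with $K\in\K$, then $\Gamma(X(s))=(\Gamma+\Phi_K)(X(s))$ is SoS. Conversely, let $\Gamma(X(s))=\sum_kh_k^2$. Each $h_k$ has degree at most two and vanishes at every $p_i$. As a quadratic form in $x$, it therefore has no term $x_i^2$, so it is a linear function of $X(s)$. Hence $\Gamma(X(s))=\Gamma'(X(s))$ for some $\Gamma'\succeq0$, and $\Gamma'-\Gamma=\Phi_K$ for some $K\in\K$. \qed

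\section{\texorpdfstring{Proof of Lemma~\ref{finite}}{Finiteness of Three-Square Representations}}
\label{app finite}

A form $\Gamma\in\G_R$ with $\dim\ker\Gamma\ge3$ can be written as $\Gamma(X)=\sum_{j=1}^3\langle Q_j,X\rangle^2$. Then $R=q_1^2+q_2^2+q_3^2$, where $q_j(s)=s^TQ_js$. We show that each of the following two cases yields finitely many $\Gamma$.

\paragraph{The $q_j$ have a common complex projective zero.}
Such a zero $z$ is a singular point of the complex curve $R=0$. The form $R$ has no linear factor over $\mathbb C$, because a complex linear form in three variables has a nontrivial real zero. A repeated factor would therefore give $R=q^2$ for a quadratic form $q$. Since $R$ is positive definite, $q$ would be real and definite, contrary to the hypothesis. So $R$ is squarefree, and the curve has finitely many singular points.

Fix one of them, $z$. It is not a real point, so after a real change of basis $z=(1,i,0)$. If all $q_j$ vanish at $z$, then $\Gamma$ is a quadratic form in the four variables
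\[
X_{11}+X_{22},\qquad X_{13},\qquad X_{23},\qquad X_{33}.
\]
The values of these variables at $X=ss^T$ satisfy only one quadratic relation up to scaling, namely the vanishing of
\[
\Psi:=X_{33}(X_{11}+X_{22})-X_{13}^2-X_{23}^2 .
\]
So all Gram forms of $R$ in these four variables lie on one line $\{\Gamma+t\Psi:t\in\R\}$. As $\Psi$ has rank four, the $4\times4$ determinant of $\Gamma+t\Psi$ is a nonzero polynomial in $t$. Only finitely many forms on the line have rank at most three.

\paragraph{The $q_j$ have no common complex projective zero.}
Let $Y$ be the set of all such real triples with $\sum_jq_j^2=R$. Each of these triples is a regular sequence. Hence the solutions of $\sum_jq_jh_j=0$ in quadratic forms $h_j$ are spanned by the three Koszul relations. The map $(q_1,q_2,q_3)\mapsto\sum_jq_j^2$ from $\R^{18}$ to $\R^{15}$ is therefore a submersion at every point of $Y$, and $Y$ is a three-dimensional manifold.

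The compact three-dimensional group $O(3)$ acts freely on $Y$ by mixing the linearly independent forms $q_j$. So each orbit is open and closed in $Y$. The set $Y$ is semialgebraic and thus has finitely many connected components \cite{BCR}. Hence there are finitely many orbits, and $\Gamma$ is constant on each. \qed

\small
\begin{thebibliography}{99}

\bibitem{ACZ} A.~A. Ahmadi, A. Chaudhry and J. Zhang. Higher-order Newton methods with polynomial work per iteration. \emph{Adv. Math.} 452, 2024.

\bibitem{BGMST} E.~G. Birgin, J.~L. Gardenghi, J.~M. Mart\'inez, S.~A. Santos and Ph.~L. Toint. Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. \emph{Math. Program.} 163:359--368, 2017.

\bibitem{Ble} G. Blekherman. Nonnegative polynomials and sums of squares. \emph{J. Amer. Math. Soc.} 25:617--635, 2012.

\bibitem{BSV} G. Blekherman, G.~G. Smith and M. Velasco. Sums of squares and varieties of minimal degree. \emph{J. Amer. Math. Soc.} 29:893--913, 2016.

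\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{Cal} E. Calabi. Linear systems of real quadratic forms. \emph{Proc. Amer. Math. Soc.} 15:844--846, 1964.

\bibitem{CZ1} C. Cartis and W. Zhu. Global optimality characterizations and algorithms for minimizing quartically-regularized third-order Taylor polynomials. arXiv:2504.20259, 2025.

\bibitem{CZ2} C. Cartis and W. Zhu. Sufficiently regularized nonnegative quartic polynomials are sum-of-squares. arXiv:2601.20418, 2026.

\bibitem{CZ3} C. Cartis and W. Zhu. When is polynomial optimization SoS-exact? Sufficient regularization and strict Gram representations. arXiv:2611.12697, 2026.

\bibitem{CL} M.-D. Choi and T.-Y. Lam. Extremal positive semidefinite forms. \emph{Math. Ann.} 231:1--18, 1977.

\bibitem{CP} N. Coleman and D.~V. Pasechnik. The cases of Hilbert 17th Problem where a quadratic multiplier suffices. arXiv:2612.43148, 2026.

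\bibitem{EK} B. El Khadir. On sum of squares representation of convex forms and generalized Cauchy--Schwarz inequalities. \emph{SIAM J. Appl. Algebra Geom.} 4:377--400, 2020.

\bibitem{Faw} H. Fawzi. The set of separable states has no finite semidefinite representation except in dimension $3\times2$. \emph{Comm. Math. Phys.} 386:1319--1335, 2021.

\bibitem{Fin} P. Finsler. \"Uber das Vorkommen definiter und semidefiniter Formen in Scharen quadratischer Formen. \emph{Comment. Math. Helv.} 9:188--192, 1936/37.

\bibitem{GPT} J. Gouveia, P.~A. Parrilo and R.~R. Thomas. Lifts of convex sets and cone factorizations. \emph{Math. Oper. Res.} 38:248--264, 2013.

\bibitem{Hil} D. Hilbert. \"Uber die Darstellung definiter Formen als Summe von Formenquadraten. \emph{Math. Ann.} 32:342--350, 1888.

\bibitem{Hild} R. Hildebrand. Semi-definite representations for sets of cubics on the 2-sphere. arXiv:2103.13270, 2021.

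\bibitem{Lev} C.~D. Levermore. Moment closure hierarchies for kinetic theories. \emph{J. Stat. Phys.} 83:1021--1065, 1996.

\bibitem{PSV} D. Plaumann, B. Sturmfels and C. Vinzant. Quartic curves and their bitangents. \emph{J. Symbolic Comput.} 46:712--733, 2011.

\bibitem{PRSS} V. Powers, B. Reznick, C. Scheiderer and F. Sottile. A new approach to Hilbert's theorem on ternary quartics. \emph{C. R. Math. Acad. Sci. Paris} 339:617--620, 2004.

\bibitem{Roc} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{Sch10} C. Scheiderer. Hilbert's theorem on positive ternary quartics: a refined analysis. \emph{J. Algebraic Geom.} 19:285--333, 2010.

\bibitem{Sch18} C. Scheiderer. Spectrahedral shadows. \emph{SIAM J. Appl. Algebra Geom.} 2:26--44, 2018.

\end{thebibliography}

\end{document}
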